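\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\set}{\mathcal}
\newcommand{\eqdef}{\triangleq}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Info}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\V}[1]{\mathsf{V}(#1)}
\newcommand{\E}[1]{\mathsf{E}(#1)}

\begin{document}

\title{Almost-Components and the Number of Homomorphisms of Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed target graph $H$, we bound the number of homomorphisms to $H$ from
an arbitrary, possibly irregular, bipartite graph $G$ of large minimum degree.
Up to a small error, its logarithm is at most an explicit function of the
degrees, plus a sharp constant times the number of nearly disconnected pieces
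of $G$. We derive two consequences. First, if $G$ has girth at least a fixed
even $g$, and its maximum degree is at most exponential in the square root of
its minimum degree, then the weight $(d_ud_v)^{-1}$ in the second-order term of
the reverse Sidorenko inequality can be replaced by $(d_ud_v)^{-g/4}$. The
resulting bound is asymptotically tight for $g=4,6,8,12$. Second, for every
finite family of forbidden subgraphs, none of them a forest, and for a set of
degrees $d$ of density one, a smallest admissible $d$-regular bipartite graph
asymptotically maximizes the second-order term, for every fixed $H$ with at
least two dominant patterns. This includes independent sets and proper
colorings. The main bound is proved by an entropy argument.
\end{abstract}

\section{Introduction}

Entropy arguments show that complete bipartite graphs are extremal in many
counting problems. They say much less about a graph that looks nowhere like a
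complete bipartite graph. Three lines of work lead to this question.

\begin{enumerate}[1)]
\item {\em Bounds in terms of the degrees}:
Kahn \cite{Kahn} proved that $K_{d,d}$ maximizes the normalized number of
independent sets among $d$-regular bipartite graphs. Galvin and Tetali
\cite{GT} extended this to homomorphisms to any graph. Sah, Sawhney, Stoner and
Zhao \cite{SSSZ19,SSSZ20} proved the irregular versions by other methods. Sason
\cite{Sason21a,Sason21b} adapted Kahn's argument to irregular graphs, obtaining
the tight bound when one side is regular.

\item {\em Girth constraints}:
Perarnau and Perkins \cite{PP} proved that the Heawood graph maximizes the
normalized number of independent sets among cubic graphs of girth at least~5.
They conjectured that Moore graphs are extremal whenever they exist, and they
asked about an analogue for homomorphisms. For most degrees and girths, no
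Moore graph exists. The Moore bound for irregular graphs \cite{AHL} has an
entropy proof \cite{BR}, which \cite[Section~V]{Sason21b} uses to count walks
in terms of the whole degree distribution.

\item {\em Expansion}:
Very precise counts are known for particular graphs, such as discrete tori
\cite{JK}. Hadas and Peled \cite[Theorem~1.7]{HP} bounded the second-order term
for independent sets in regular bipartite graphs with a local expansion
property. Their bound has an unspecified constant factor, and it allows the
fugacity to tend to zero.
\end{enumerate}

The present paper shows that the second-order term in these problems is
controlled by a single graph parameter. A piece of $G$ that is nearly
disconnected from the rest can select its own complete bipartite subgraph of
$H$ as an image. Theorem~\ref{thm:main} states that, up to a small error, there
is no other contribution. It applies to every fixed $H$ and every bipartite
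graph of large minimum degree, with no assumption of regularity or expansion.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} proves
the main bound. Section~\ref{sec:girth} combines it with an entropy count of
walks, which gives a bound for irregular graphs of a given girth
(Theorem~\ref{thm:girth}). Section~\ref{sec:cages} treats regular graphs with
forbidden subgraphs. For almost all degrees, it determines the largest
second-order term asymptotically, in terms of the order of the smallest
admissible graph (Theorem~\ref{thm:cages}).

\section{Preliminaries and Notation}
\label{sec:prelim}

Logarithms are natural unless a base is shown. Unless stated otherwise, $G$ is
a finite simple bipartite graph with $n$ vertices, left side $\set U$, right
side $\set V$, minimum degree $\delta\ge3$ and maximum degree $\Delta$. A
vertex $x$ has neighborhood $N(x)$ and degree $d_x$. For an edge $uv$, with
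$u\in\set U$ and $v\in\set V$, let
\[
\omega_{uv}\eqdef\frac1{d_u}+\frac1{d_v},\qquad
\theta_{uv}\eqdef\frac{d_v}{d_u+d_v},
\]
so that $\theta_{uv}\omega_{uv}=1/d_u$.

For $S\subseteq\V G$, let $\partial S$ be the sum of $\omega_e$ over the edges
$e$ with exactly one endpoint in $S$. We call $S$ an {\em almost-component of
level $K$}, or a {\em $K$-component}, if
\[
|S|\ge\delta/2\quad\text{and}\quad\partial S\le K.
\]
In a $d$-regular graph, the second condition says that at most $Kd/2$ edges
leave $S$, however large $S$ is. Let $\nu_K(G)$ be the largest number of
pairwise disjoint $K$-components. Every connected component is a
$K$-component, so $\nu_K(G)\ge1$.

The {\em target} $H$ is a fixed finite graph with at least one edge, possibly
with loops, and with fixed vertex weights $\lambda_a>0$. Let
$\lambda(A)\eqdef\sum_{a\in A}\lambda_a$, and let
\[
Z(G)\eqdef\sum_f\ \prod_{x\in\V G}\lambda_{f(x)},
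\]
where $f$ ranges over the homomorphisms from $G$ to $H$. With unit weights,
$Z(G)$ is the number of homomorphisms.

Write $A^\perp$ for the set of common neighbors of $A\subseteq\V H$. A
{\em pattern} is an ordered pair $P=(A,B)$ of nonempty sets with $B=A^\perp$
and $A=B^\perp$. Either coordinate determines the pattern. If $C$ and $C^\perp$
are nonempty, then $(C^{\perp\perp},C^\perp)$ is a pattern and
$C\subseteq C^{\perp\perp}$. Let $q$ be the number of patterns. For
$\theta\in[0,1]$, let
\[
F_P(\theta)\eqdef\theta\log\lambda(A)+(1-\theta)\log\lambda(B),\qquad
F(\theta)\eqdef\max_PF_P(\theta),
\]
and let $\kappa(\theta)$ be the number of patterns that attain this maximum.
The {\em first-order term} is
\begin{equation}
\Phi(G)\eqdef\sum_{uv\in\E G}\omega_{uv}F(\theta_{uv})
=\sum_{uv\in\E G}\ \max_{(A,B)}
\Bigl\{\frac{\log\lambda(A)}{d_u}+\frac{\log\lambda(B)}{d_v}\Bigr\},
\end{equation}
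and the {\em second-order term} is $\log Z(G)-\Phi(G)$. If $G$ is regular, then
$\Phi(G)=\frac n2\log\eta$, where $\eta\eqdef\max_{(A,B)}\lambda(A)\lambda(B)$.
The $\kappa(\frac12)$ patterns that attain $\eta$ are called {\em dominant}.

If $H$ is an edge with a loop at one endpoint, and the weights are~1, then
$Z(G)$ is the number $i(G)$ of independent sets. In this case
$q=\kappa(\frac12)=2$, and $\Phi(G)=\log2\cdot\sum_{uv}1/\min\{d_u,d_v\}$.

Entropy and mutual information are denoted by $\Ent$ and $\Info$. We use the
following facts.
\begin{itemize}
\item If $X$ lies in a set $A_Y\subseteq\V H$ that is determined by $Y$, then
Jensen's inequality gives
\begin{equation}\label{eq:list}
\Ent(X|Y)+\Exp\log\lambda_X\le\Exp\log\lambda(A_Y).
\end{equation}
\item If $\varphi$ and $\varphi'$ are random patterns, then for all $s\ge0$,
\begin{equation}\label{eq:fano}
\Ent(\varphi|\varphi')\le s\,\Prob(\varphi\ne\varphi')+qe^{-s}.
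\end{equation}
Indeed, with $z=\Prob(\varphi\ne\varphi')$, Fano's inequality bounds the left
side by $z\log(eq/z)$, and the maximum of $z\log(eq/z)-sz$ over $z\ge0$ is
$qe^{-s}$.
\item There is a constant $c_0>0$ such that
$\lambda(A')\le e^{-c_0}\lambda(A)$ whenever $A'\subsetneq A\subseteq\V H$.
\end{itemize}

Finally, suppose that $G$ is regular on each side, and let $\theta$ be the
common value of $\theta_{uv}$. For each pattern $(A,B)$ attaining $F(\theta)$,
the maps that send $\set U$ into $A$ and $\set V$ into $B$ have total weight
$e^{\Phi(G)}$. The maps that do so for two given distinct patterns have total
weight at most $e^{\Phi(G)-c_0|\set U|}$. Hence
\begin{equation}\label{eq:lower}
Z(G)\ge\bigl(\kappa(\theta)-q^2e^{-c_0\delta}\bigr)\,e^{\Phi(G)}.
\end{equation}

\section{Number of Homomorphisms}
\label{sec:main}

\subsection{Background}

The following result is known as the reverse Sidorenko inequality.

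\begin{theorem}[Sah et al.\ 2020, \cite{SSSZ20}]\label{thm:sssz}
Every triangle-free graph $G$ without isolated vertices satisfies
\[
Z(G)\le\prod_{uv\in\E G}Z(K_{d_u,d_v})^{1/(d_ud_v)}.
\]
\end{theorem}

Every homomorphism from a complete bipartite graph maps its two sides into the
two sets of some pattern. Theorem~\ref{thm:sssz} therefore gives
\begin{equation}\label{eq:sssz}
\log Z(G)\le\Phi(G)+\log q\sum_{uv\in\E G}\frac1{d_ud_v}.
\end{equation}
For a $d$-regular graph, the last sum equals $n/(2d)$ regardless of the
structure of the graph.

For independent sets, the next result transfers bounds from bipartite graphs
to general graphs. Here, $G\times K_2$ is the bipartite double cover of $G$.

\begin{theorem}[Zhao 2010, \cite{Zhao}]\label{thm:zhao}
Every finite simple graph $G$ satisfies $i(G)^2\le i(G\times K_2)$.
\end{theorem}

\subsection{Contribution}

Our main result replaces the sum in \eqref{eq:sssz} by the number of
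almost-components.

\begin{theorem}\label{thm:main}
Fix a weighted target $H$ and a nonempty closed set $J\subseteq[0,1]$, and let
$\kappa\eqdef\max_{\theta\in J}\kappa(\theta)$. There are constants $c,K_0>0$
with the following property. If $G$ is a bipartite graph with $n$ vertices and
minimum degree $\delta\ge3$, if $\theta_{uv}\in J$ for all its edges, and if
$K_0\le K\le\delta/\log\delta$, then
\begin{equation}\label{eq:main}
\log Z(G)\le\Phi(G)+\nu_K(G)\log\kappa+ne^{-cK}.
\end{equation}
\end{theorem}

The choice $J=[0,1]$ places no restriction on the ratios of the degrees. For
regular graphs, one may take $J=\{\frac12\}$.

\begin{remark}
For $J=\{\frac12\}$, the coefficient $\log\kappa$ cannot be reduced, by
\eqref{eq:lower} applied to each of many disjoint copies of $K_{d,d}$.

Nor can $\nu_K(G)$ be replaced by the number of connected components. Take
$k\ge2$ copies of $K_{d,d}$, delete an edge $u_jv_j$ from the $j$-th copy, and
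add the edges $u_jv_{j+1}$ cyclically. The resulting graph is connected and
$d$-regular. Choosing in each copy either a set of left vertices, or a set of
right vertices that avoids $v_j$, shows that
$i(G)\ge(3\cdot2^{d-1}-1)^k$. The second-order term is thus at least
$k(\log\frac32-o(1))$ as $d\to\infty$.
\end{remark}

The proof of Theorem~\ref{thm:main} assigns a random pattern to every vertex,
and reveals these patterns on a sparse set. Propositions~\ref{prop:shearer}
and~\ref{prop:tension} show that disagreements between neighboring patterns
then reduce the entropy. For independent sets in regular graphs, this is the
sparse exposure method of Hadas and Peled \cite{HP}. It builds on
\cite{Kahn,GT}, and restricted edges play a similar role in \cite{PS}.
Proposition~\ref{prop:moats} bounds the entropy of the revealed patterns. It
adapts the moat-packing argument that is familiar from approximation
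algorithms for Steiner trees \cite{GW}.

In the rest of this section, constants depend only on the weighted target and
on $J$. Let $X=(X_x)_{x\in\V G}$ be a random homomorphism, chosen with
probability proportional to its weight. Then
\begin{equation}\label{eq:gibbs}
\log Z(G)=\Ent(X)+\sum_x\Exp\log\lambda_{X_x}.
\end{equation}
For $v\in\set V$, define the pattern $\varphi_v=(A_v,B_v)$ by
\[
B_v\eqdef\{X_u:u\in N(v)\}^\perp,\qquad A_v\eqdef B_v^\perp.
\]
Thus $X_v\in B_v$, and $X_u\in A_v$ for all $u\in N(v)$. For $u\in\set U$, let
$\varphi_u$ be a pattern $P$ that maximizes
\[
M_P\eqdef\sum_{v\in N(u):\ \varphi_v=P}\omega_{uv},
\]
with ties broken by a fixed rule. All these patterns are functions of
$X_{\set U}$. The function
\[
\ell(x,y)\eqdef\Prob(\varphi_x\ne\varphi_y)
\]
is a deterministic pseudometric on $\V G$.

For $T\subseteq\V G$, call an edge $uv$ {\em $T$-restricted} if
$A_v\not\subseteq A_{v'}$ for some $v'\in T\cap N(u)$. Define
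\begin{align*}
\set D&\eqdef\sum_{uv}\omega_{uv}\,
 \Exp\bigl[F(\theta_{uv})-F_{\varphi_v}(\theta_{uv})\bigr],&
\set R(T)&\eqdef\sum_{uv}\frac{\Prob(uv\text{ is $T$-restricted})}{d_u},\\
\set T&\eqdef\sum_{uv}\omega_{uv}\,\ell(u,v),&
\set L(T)&\eqdef\Ent(\varphi_T)
 +\frac1\delta\sum_{v\in\set V}\Ent(\varphi_v|\varphi_T).
\end{align*}
All four quantities are nonnegative, and $\set R(T)$ is nondecreasing in $T$.

\begin{proposition}\label{prop:shearer}
For every fixed $T\subseteq\V G$,
\[
\log Z(G)\le\Phi(G)+\set L(T)-\set D-c_0\set R(T).
\]
\end{proposition}

\begin{IEEEproof}
Let $Y=\varphi_T$. By the chain rule,
$\Ent(X)=\Ent(Y)+\Ent(X_{\set U}|Y)+\Ent(X_{\set V}|X_{\set U})$.
We bound the middle term by an ordered form of Shearer's argument (cf.\
\cite{MT}). Order $\set U$, and let $N_{<u}(v)$ be the set of neighbors of $v$
that precede $u$. Then
\begin{align}
\Ent(X_{\set U}|Y)
&\le\sum_{uv}\frac1{d_u}\,\Ent(X_u|X_{N_{<u}(v)},Y)\label{eq:s1}\\
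&\le\sum_{uv}\frac1{d_u}\Bigl[\Info(X_u;\varphi_v|X_{N_{<u}(v)},Y)
 +\Ent(X_u|\varphi_v,Y)\Bigr]\label{eq:s2}\\
&\le\frac1\delta\sum_{v\in\set V}\Ent(\varphi_v|Y)
 +\sum_{uv}\frac1{d_u}\,\Ent(X_u|\varphi_v,Y).\label{eq:s3}
\end{align}
Here \eqref{eq:s1} and \eqref{eq:s2} use the chain rule and drop some of the
conditioning. Inequality \eqref{eq:s3} uses $d_u\ge\delta$ and the chain rule
for mutual information.

Given $(\varphi_v,Y)$, the value $X_u$ lies in the intersection of $A_v$ with
all the sets $A_{v'}$, $v'\in T\cap N(u)$. This intersection is a proper subset
of $A_v$ if $uv$ is $T$-restricted. By \eqref{eq:list},
\[
\Ent(X_u|\varphi_v,Y)+\Exp\log\lambda_{X_u}
\le\Exp\log\lambda(A_v)-c_0\,\Prob(uv\text{ is $T$-restricted}).
\]
Subadditivity and \eqref{eq:list} also give
\[
\Ent(X_{\set V}|X_{\set U})+\sum_{v\in\set V}\Exp\log\lambda_{X_v}
\le\sum_{uv}\frac1{d_v}\,\Exp\log\lambda(B_v).
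\]
The result follows on substituting these bounds into \eqref{eq:gibbs}, since
\[
\frac{\log\lambda(A_v)}{d_u}+\frac{\log\lambda(B_v)}{d_v}
=\omega_{uv}F_{\varphi_v}(\theta_{uv}).
\]
\end{IEEEproof}

In $\set R(T)$, an edge has weight $1/d_u$, which may be much smaller than
$\omega_{uv}$ in an irregular graph. The next result recovers the full weight.

\begin{proposition}\label{prop:tension}
Let $T_0$ contain each vertex independently with probability $p\ge1/\delta$,
independently of $X$. Then, for a constant $C_1$,
\[
\set T\le C_1\bigl(\set D+\Exp\,\set R(T_0)\bigr).
\]
\end{proposition}

\begin{IEEEproof}
Fix a value of $X$ and a vertex $u\in\set U$. Let $\rho$ be the expected
fraction of the edges at $u$ that are $T_0$-restricted, and let
\[
D\eqdef\sum_{v\in N(u)}\omega_{uv}
\bigl[F(\theta_{uv})-F_{\varphi_v}(\theta_{uv})\bigr].
\]
We show that all patterns $P$, with at most one exception, satisfy
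$M_P=O(\rho+D)$. By the choice of $\varphi_u$, this gives
$\sum_{P\ne\varphi_u}M_P=O(\rho+D)$. Summing over $u$ and averaging over $X$
then proves the proposition.

Let $f_P$ be the fraction of the vertices $v\in N(u)$ with $\varphi_v=P$, and
write $A(P)$ for the first coordinate of $P$. We have $f_P\le\min\{1,M_P\}$.
Since $\omega_{uv}\le2/\delta$, at least $\delta M_P/2$ neighbors of $u$ carry
the pattern $P$. The set $T_0$ contains one of them with probability at least
$1-e^{-M_P/2}\ge\frac13\min\{1,M_P\}$. Therefore
\begin{equation}\label{eq:hit}
\rho\ge\tfrac13f_{P'}\min\{1,M_P\}
\qquad\text{whenever }A(P')\not\subseteq A(P).
\end{equation}
Choose a pattern $Q$ with $f_Q\ge1/q$. If $P\ne Q$, then one of $A(P)$ and
$A(Q)$ is not contained in the other. Thus \eqref{eq:hit} gives
$\rho\ge f_Pf_Q/3$, and
\begin{equation}\label{eq:minority}
f_P\le3q\rho\qquad(P\ne Q).
\end{equation}

Call $P$ {\em extreme} if $F_P(0)=F(0)$. By continuity, there is $\theta_0>0$
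such that $F(\theta)-F_P(\theta)\ge\theta_0$ for all non-extreme $P$ and all
$\theta\le\theta_0$. For such $P$, we have
$\theta+F(\theta)-F_P(\theta)\ge\theta_0$ on all of $[0,1]$. Multiplying by
$\omega_{uv}$ and summing over the neighbors that carry $P$ gives
\begin{equation}\label{eq:nonextreme}
M_P\le(f_P+D)/\theta_0\qquad(P\text{ non-extreme}).
\end{equation}
By \eqref{eq:minority} and \eqref{eq:nonextreme}, we are done unless an extreme
pattern $P_*\ne Q$ occurs on $N(u)$.

Every pattern $(A,B)$ that occurs on $N(u)$ has $B\subseteq\{X_u\}^\perp$, and
$\{X_u\}^\perp$ is itself the second coordinate of a pattern. An extreme
pattern maximizes $\lambda(B)$, so the second coordinate of $P_*$ equals
$\{X_u\}^\perp$. It follows that $P_*$ is the only extreme pattern on $N(u)$,
and that $A(P_*)\subsetneq A(Q)$. Now \eqref{eq:hit} gives
$\min\{1,M_{P_*}\}\le3q\rho$.

If $M_{P_*}\le1$, then $M_{P_*}\le3q\rho$, and $Q$ is the only possible
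exception. Otherwise $1\le3q\rho$, so $M_Q\le(3q\rho+D)/\theta_0$ by
\eqref{eq:nonextreme}, and $P_*$ is the only possible exception.
\end{IEEEproof}

We next attach two numbers to each vertex $x$. The first is the radius
\[
r_x\eqdef\frac2{d_x}\sum_{y\in N(x)}\ell(x,y).
\]
By Markov's inequality, the ball $\{y:\ell(x,y)\le r_x\}$ contains at least
$\delta/2$ vertices.

For the second, choose $\varepsilon>0$ such that, for every $\theta\in J$, at
most $\kappa$ patterns satisfy $F(\theta)-F_P(\theta)<\varepsilon$. This is
trivial if $\kappa=q$. Otherwise, it is possible because the gap between
$F(\theta)$ and the $(\kappa+1)$-st largest value $F_P(\theta)$ is continuous
and positive on the compact set $J$. Let
\[
\beta_x\eqdef\min_{e\ni x}\
\Prob\bigl(F(\theta_e)-F_{\varphi_x}(\theta_e)\ge\varepsilon\bigr).
\]
With probability at least $1-\beta_x$, the pattern $\varphi_x$ agrees with a
random pattern that takes at most $\kappa$ values. By \eqref{eq:fano},
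\begin{equation}\label{eq:root}
\Ent(\varphi_x)\le\log\kappa+s\beta_x+qe^{-s}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sums}
\sum_xr_x=2\set T,\qquad\sum_x\beta_x\le\set D/\varepsilon+\set T.
\end{equation}
For the last inequality, bound each minimum by the average over the edges at
$x$. On an edge $uv$, replace $\varphi_u$ by $\varphi_v$ at a cost of
$\ell(u,v)$, and then apply Markov's inequality.

\begin{proposition}\label{prop:moats}
For every nonempty $T\subseteq\V G$ and all $s,K>0$,
\[
\Ent(\varphi_T)\le\nu_K(G)\log\kappa
+s\Bigl(\frac{4\set T}K+\sum_{x\in T}(2r_x+\beta_x)\Bigr)+nqe^{-s}.
\]
\end{proposition}

\begin{IEEEproof}
Write $\nu=\nu_K(G)$. For $t\ge0$, join two points of $T$ if their
$\ell$-distance is at most $t$. Call the resulting connected classes
{\em clusters}, and let $m(t)$ be their number. By Kruskal's algorithm, a
minimum spanning tree of $(T,\ell)$ has exactly $m(t)-1$ edges longer than $t$.
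Delete its $\nu-1$ longest edges, or all of them if there are fewer. The
remaining forest has at most $\nu$ trees, and its total length is
\[
\Lambda=\int_0^\infty\max\{m(t)-\nu,0\}\,\mathrm dt.
\]
Root each tree. Apply the chain rule, using \eqref{eq:root} at the roots and
\eqref{eq:fano} along the edges of the forest. This gives
\begin{equation}\label{eq:forest}
\Ent(\varphi_T)\le\nu\log\kappa+s\sum_{x\in T}\beta_x+s\Lambda+nqe^{-s}.
\end{equation}

It remains to bound $\Lambda$. For a cluster $C$ at level $t$, let
\[
S_C\eqdef\{y\in\V G:\ell(y,C)\le t/2\}.
\]
By the triangle inequality, these sets are pairwise disjoint. Hence, at most
$\nu$ of them are $K$-components. Each of the others satisfies $|S_C|<\delta/2$
or $\partial S_C>K$, and in the first case every $x\in C$ has $r_x>t/2$.
Consequently,
\begin{equation}\label{eq:clusters}
m(t)-\nu\le\bigl|\{x\in T:r_x>t/2\}\bigr|+\frac1K\sum_C\partial S_C.
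\end{equation}

Consider an edge $xy$ of $G$, labeled so that
$a\eqdef\ell(x,T)\le\ell(y,T)$. If $t<2a$, then neither endpoint lies in any
set $S_C$. If $t\ge2a+2\ell(x,y)$, then both lie in the same set. The edge
therefore contributes to the last sum in \eqref{eq:clusters} only for $t$ in an
interval of length $2\ell(x,y)$, and it contributes to at most two terms.
Integrating \eqref{eq:clusters} gives
$\Lambda\le2\sum_{x\in T}r_x+4\set T/K$. Together with \eqref{eq:forest}, this
proves the proposition.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose $T_0$ as in Proposition~\ref{prop:tension}, with
$p=2\log\delta/\delta$. Form $T$ by adding to $T_0$ every vertex $x$ that has
no point of $T_0$ within distance $r_x$. Every vertex $x$ then has a point of
$T$ within distance $r_x$, and
\[
\Prob(x\in T)\le p+e^{-p\delta/2}=p+1/\delta\le3/K.
\]
By \eqref{eq:fano}, $\Ent(\varphi_v|\varphi_T)\le sr_v+qe^{-s}$ for every value
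of $T$. Combining this with Proposition~\ref{prop:moats} and \eqref{eq:sums},
we get, for a constant $C_2$,
\[
\Exp\,\set L(T)\le\nu_K(G)\log\kappa+\frac{C_2s}K(\set T+\set D)+2nqe^{-s}.
\]
Take $s=2cK$. By Proposition~\ref{prop:tension}, if $c>0$ is a sufficiently
small constant, then the middle term is at most
$\set D+c_0\Exp\,\set R(T_0)\le\set D+c_0\Exp\,\set R(T)$. Averaging
Proposition~\ref{prop:shearer} over $T$ yields
\[
\log Z(G)\le\Phi(G)+\nu_K(G)\log\kappa+2nqe^{-2cK}.
\]
This implies \eqref{eq:main} for $K\ge K_0\eqdef c^{-1}\log(2q)$.
\end{IEEEproof}

\section{Irregular Graphs of a Given Girth}
\label{sec:girth}

This section shows how the girth changes the exponent in \eqref{eq:sssz}.

\begin{theorem}\label{thm:girth}
Let $H$, $J$ and $\kappa$ be as in Theorem~\ref{thm:main}, and fix an even
integer $g\ge4$. There are constants $C$ and $\delta_0$ such that the following
holds. If $G$ is a bipartite graph of girth at least $g$, with
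$\delta\ge\delta_0$, $\Delta\le e^{\sqrt\delta}$, and $\theta_{uv}\in J$ for
all its edges, then
\begin{equation}\label{eq:girth}
\log Z(G)\le\Phi(G)+\Bigl(\log\kappa+\frac{C\log\Delta}\delta\Bigr)
\sum_{uv\in\E G}(d_ud_v)^{-g/4}.
\end{equation}
\end{theorem}

The proof needs a Moore bound for almost-components. We use the
non-backtracking walk of \cite{AHL,BR}. As in \cite[Section~V]{Sason21b}, we
retain the whole degree distribution in its entropy.

\begin{proposition}\label{prop:moore}
Let $G$ be a bipartite graph of girth at least $g$, where $g\ge4$ is even, and
let $1\le K\le\delta/16$. Every $K$-component $S$ satisfies
\[
\sum_{uv\in\E{G[S]}}(d_ud_v)^{-g/4}\ge e^{-20gK/\delta},
\]
where the degrees are taken in $G$.
\end{proposition}

\begin{IEEEproof}
For $x\in S$, let $y_x=|N(x)\setminus S|/d_x$, so that $\sum_xy_x\le K$. Delete
from $G[S]$ the at most $2K\le|S|/4$ vertices with $y_x>\frac12$. Let $G'$ be
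the remaining graph, with edge set $E'$ and degrees $d'_x$. Every vertex of
$G'$ satisfies
\[
d_x\le2|S|,\qquad d'_x\ge(1-y_x)d_x-2K\ge3\delta/8\ge2.
\]
In particular, $|E'|\ge\delta|S|/8$. Since $\log z\le z-1$,
\begin{equation}\label{eq:degrees}
\sum_{x\in\V{G'}}d'_x\log\frac{d_x}{d'_x-1}
\le2\sum_{x\in\V{G'}}(d_xy_x+2K+1)\le10K|S|\le\frac{80K}\delta\,|E'|.
\end{equation}

Let $g=2r$. Start a non-backtracking random walk $W_0,\ldots,W_{r+1}$ in $G'$
from a uniformly random directed edge. Each of its directed edges is then
uniformly distributed. Given $(W_0,W_1)$, the walk is determined by its last
undirected edge. Indeed, the bipartition identifies which endpoint is $W_r$,
and the girth allows only one non-backtracking walk of length $r-1$ from $W_1$
to $W_r$. Hence
\begin{align*}
\log|E'|&\ge\Ent(W_2,\ldots,W_{r+1}|W_0,W_1)
=\frac g{4|E'|}\sum_{uv\in E'}\log\bigl((d'_u-1)(d'_v-1)\bigr)\\
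&\ge\frac g{4|E'|}\sum_{uv\in E'}\log(d_ud_v)-\frac{20gK}\delta,
\end{align*}
where the last step uses \eqref{eq:degrees}. The result follows from the
inequality of arithmetic and geometric means, applied to the numbers
$(d_ud_v)^{-g/4}$ with $uv\in E'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:girth}]
Let $\Sigma$ be the sum in \eqref{eq:girth}, and take $K=c^{-1}g\log\Delta$.
For large $\delta$, both Theorem~\ref{thm:main} and
Proposition~\ref{prop:moore} apply. Disjoint $K$-components span disjoint sets
of edges, so $\nu_K(G)\le e^{20gK/\delta}\Sigma$. Also
$\Sigma\ge n\Delta^{-g/2}$, so $ne^{-cK}=n\Delta^{-g}\le\Sigma/\delta$.
Substituting these bounds into \eqref{eq:main} gives \eqref{eq:girth}.
\end{IEEEproof}

\begin{corollary}\label{cor:ind}
Fix an even $g\ge4$. Let $G$ be a graph of girth at least $g-1$, not
necessarily bipartite, with sufficiently large minimum degree $\delta$ and with
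$\Delta\le e^{\sqrt\delta}$. Then
\[
\log_2i(G)\le\sum_{uv\in\E G}\biggl[\frac1{\min\{d_u,d_v\}}
+\frac{1+O(\delta^{-1}\log\Delta)}{(d_ud_v)^{g/4}}\biggr].
\]
\end{corollary}

\begin{IEEEproof}
A cycle of $G\times K_2$ has even length, and it projects to a closed
non-backtracking walk in $G$. Thus $G\times K_2$ has girth at least $g$. Each
edge of $G$ lifts to two edges with the same endpoint degrees. Apply
Theorem~\ref{thm:girth} to $G\times K_2$ with $J=[0,1]$, and then apply
Theorem~\ref{thm:zhao}.
\end{IEEEproof}

For $g=4$, Corollary~\ref{cor:ind} already follows from \cite{SSSZ19}. For
$g\ge6$ and $d$-regular graphs, it reduces the second-order term from order
$n/d$ to order $n/d^{g/2-1}$.

\begin{remark}
Let $g\in\{6,8,12\}$, and let $d-1$ be a prime power. The incidence graph of a
generalized $(g/2)$-gon of order $(d-1,d-1)$ is $d$-regular, has girth $g$, and
has $(1+o(1))d^{g/2}$ edges. The same holds for $K_{d,d}$ with $g=4$. The sum
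in \eqref{eq:girth} is $1+o(1)$ for these graphs. By \eqref{eq:lower}, the
second-order terms in Theorem~\ref{thm:girth} (with $J=\{\frac12\}$) and in
Corollary~\ref{cor:ind} are therefore asymptotically tight for
$g\in\{4,6,8,12\}$.
\end{remark}

\section{Regular Graphs with Forbidden Subgraphs}
\label{sec:cages}

For other girths, it is not known whether the Moore bound has the right order
of magnitude. Theorem~\ref{thm:main} nevertheless identifies asymptotically
extremal graphs.

Let $\set F$ be a finite family of graphs, each of which contains a cycle. A
graph is {\em $\set F$-free} if none of its subgraphs is isomorphic to a member
of $\set F$. Let $n_{\set F}(d)$ be the least order of a $d$-regular bipartite
$\set F$-free graph. When $\set F$ consists of the cycles shorter than $g$,
this is the order of a bipartite {\em cage}.

The function $n_{\set F}$ is nondecreasing, since a regular bipartite graph has
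a perfect matching that can be deleted. Erd\H os and Sachs \cite{ES} proved
that there are $d$-regular graphs of girth at least $g$ with $O(d^g)$ vertices.
Taking double covers gives $n_{\set F}(d)\le d^{O(1)}$. Define
\[
\xi(d)\eqdef\sup_G\ \frac{\log Z(G)}{|\V G|}-\frac12\log\eta,
\]
where $G$ ranges over all $d$-regular bipartite $\set F$-free graphs.

\begin{theorem}\label{thm:cages}
Fix $\set F$ as above and a weighted target $H$ with $\kappa$ dominant
patterns. There is $c>0$ such that, for all sufficiently large $d$,
\begin{equation}\label{eq:cages}
\frac{\log\kappa}{n_{\set F}(d)}-e^{-cd}\le\xi(d)\le
\frac{\log\kappa}{n_{\set F}(\lfloor d-d^{0.99}\rfloor)}+e^{-cd^{0.01}}.
\end{equation}
Moreover, there is a set of integers of natural density one, depending only on
$\set F$, along which
\begin{equation}\label{eq:asymptotic}
\xi(d)=\frac{\log\kappa+o(1)}{n_{\set F}(d)}.
\end{equation}
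\end{theorem}

Thus, for $\kappa\ge2$ and almost all $d$, a smallest $d$-regular bipartite
$\set F$-free graph has the largest second-order term per vertex, up to a
factor $1+o(1)$.

To compare an almost-component with $n_{\set F}$, we must find inside it an
exactly regular subgraph of almost full degree. A large average degree would
not suffice. For example, replace the vertices of a long path by independent
sets of size $d/2$, and join consecutive sets completely. The average degree is
close to $d$, but no subgraph has minimum degree above $d/2$.

\begin{proposition}\label{prop:regular}
Let $d$ be sufficiently large, let $t=d^{0.01}$, and let
$k=\lfloor(1-1/t)d\rfloor$. If $S_0$ is a $t$-component of a $d$-regular
bipartite graph $G$, and $|S_0|\le e^t$, then $G[S_0]$ has a nonempty
$k$-regular subgraph.
\end{proposition}

\begin{IEEEproof}
We pass to a well-connected subgraph, balance all its small cuts by deleting
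random vertices, and then verify a factor criterion. Let $\sigma_x=1$ for left
vertices and $\sigma_x=-1$ for right vertices, and write
$\sigma(W)=\sum_{x\in W}\sigma_x$. Note that $d=t^{100}$.

\smallskip
{\em 1) A well-connected subgraph.}
For $S\subseteq S_0$, let
\[
y_x(S)=\frac{|N(x)\setminus S|}d,\qquad
\Psi(S)=\sum_{x\in S}\min\{1,t^3y_x(S)\}.
\]
Among the sets with $|S|\ge d/4$, choose one that minimizes
$\Psi(S)+t^{50}\log|S|$. Comparison with $S_0$ gives
$\Psi(S)\le t^4+t^{51}\le2t^{51}$.

Let $S^*=\{x\in S:y_x(S)\ge t^{-3}\}$, let $\Omega=S\setminus S^*$, and let
$\Gamma=G[\Omega]$. Then $|S^*|\le2t^{51}$ and
$\sum_{x\in\Omega}y_x(S)\le2t^{48}$. For $x\in\Omega$, the relative deficiency
$\pi_x\eqdef1-\deg_\Gamma(x)/d$ is at most $y_x(S)+2t^{-49}$. Also,
$\sum_x\pi_x\le\sum_{x\in\Omega}y_x(S)+|S^*|\le\Psi(S)$. Therefore
\begin{equation}\label{eq:pi}
\pi_x\le2t^{-3},\qquad\sum_x\pi_x\le2t^{51},\qquad
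\sum_x\pi_x^2\le4t^{45}+4t^2\le5t^{45}.
\end{equation}

For $W\subseteq\Omega$, let $b(W)$ be the number of edges between $W$ and
$\Omega\setminus W$, divided by $d$. If $d/4\le|W|\le|\Omega|/2$, then
$|W\cup S^*|\le\frac35|S|$ and $\Psi(W\cup S^*)\le\Psi(S)+t^3b(W)$. The choice
of $S$ and the inequality $\log\frac53>\frac12$ imply that
\begin{equation}\label{eq:connected}
b(W)\ge\tfrac12t^{47}\qquad\text{if }|W|,\ |\Omega\setminus W|\ge d/4.
\end{equation}
If $|W|<d/4$, then $b(W)\ge|W|/2$ by \eqref{eq:pi}. In both cases, the numbers
$z_x(W)\eqdef|N(x)\cap W|/d$ satisfy
\begin{equation}\label{eq:z}
z_x(W)\le2t^{-47}b(W)\qquad(x\in\Omega,\ |W|\le|\Omega|/2).
\end{equation}

\smallskip
{\em 2) Approximating the small cuts.}
We claim that there is a set of at most $\exp(t^{30})$ vectors in
$[0,1]^\Omega$ with the following property: for every $W$ with
$b(W)\le t^{53}$, one of these vectors is within $t^{-7}$ of $(z_x(W))_x$ in
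every coordinate. The argument is Maurey's sampling method \cite{Pisier}.

Fix $x_0\in\Omega$. For each $x\in\Omega$, the set function
\[
\mu_x(W)=z_x(W)-\frac{\deg_\Gamma(x)}{\deg_\Gamma(x_0)}\,z_{x_0}(W)
\]
is a signed measure on $\Omega$ of total mass zero. By \eqref{eq:z} and
complementation, $|\mu_x(W)|\le4t^{-47}b(W)$ for all $W$. The max-flow min-cut
theorem gives a flow $h_x$ in $\Gamma$, of absolute value at most $4t^{-47}/d$
on each edge, whose net flow out of every set $W$ is $\mu_x(W)$.

If $b(W)=0$, then $\mu_x(W)=0$. If $0<b(W)\le t^{53}$, then $\mu_x(W)$ is the
mean of $d\,b(W)h_x(e)$ over the directed edges $e$ that leave $W$, and each of
these numbers has absolute value at most $4t^6$. Sample $\lceil t^{28}\rceil$
such edges independently. By Hoeffding's inequality, the sample mean differs
from $\mu_x(W)$ by more than $t^{-7}$ with probability at most $2e^{-t^2/32}$.
Since $|\Omega|\le e^t$, some sample works for all $x$ at once.

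The sample, together with $b(W)$ and $z_{x_0}(W)$, determines the approximating
vector. There are at most $\exp(t^{30})$ choices for these data. Truncating the
coordinates to $[0,1]$ proves the claim.

\smallskip
{\em 3) Random deletion.}
We next find $R\subseteq\Omega$ with $|R|\le5t^{51}$ and
$\sigma(\Omega\setminus R)=0$, such that
\begin{equation}\label{eq:discrepancy}
\Bigl|\sum_{x\in R}f_x(z_x(W))-\sum_{x\in\Omega}\pi_xf_x(z_x(W))\Bigr|
\le3t^{45}+7t^{-2}b(W)
\end{equation}
for all $W\subseteq\Omega$, both for $f_x(z)=\sigma_xz$ and for
$f_x(z)=\min\{z,1-z\}$.

Let $R_1$ contain each $x$ independently with probability $\pi_x$. For fixed
numbers $\alpha_x\in[-1,1]$, Bernstein's inequality and \eqref{eq:pi} give
\[
\Prob\Bigl(\Bigl|\sum_{x\in R_1}\alpha_x-\sum_x\pi_x\alpha_x\Bigr|>t^{45}\Bigr)
\le2e^{-t^{39}/5}.
\]
Apply this with $\alpha_x=\sigma_x$, and with both choices of $f_x$ evaluated
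at each vector from Step~2. By the union bound and Markov's inequality, there
is an outcome in which all these deviations are at most $t^{45}$ and
$|R_1|\le4t^{51}$.

Since $\Gamma$ is bipartite, $\sum_x\sigma_x\deg_\Gamma(x)=0$, and so
$\sigma(\Omega)=\sum_x\pi_x\sigma_x$. Thus
$|\sigma(\Omega\setminus R_1)|\le t^{45}$. Obtain $R$ by adding to $R_1$ at
most $t^{45}$ vertices from the larger remaining side, so that
$\sigma(\Omega\setminus R)=0$.

If $b(W)\le t^{53}$, then the left side of \eqref{eq:discrepancy} is at most
$2t^{45}+6t^{51}t^{-7}\le3t^{45}$, because each $f_x$ is 1-Lipschitz. If
$b(W)>t^{53}$, then it is at most $7t^{51}\le7t^{-2}b(W)$. This proves
\eqref{eq:discrepancy}.

\smallskip
{\em 4) The factor criterion.}
The graph $\Gamma'=\Gamma-R$ is nonempty, its sides have equal size, and its
minimum degree is at least $(1-2t^{-3})d-5t^{51}\ge k$. By Ore's criterion (see
\cite{LP}), it has a spanning $k$-regular subgraph if
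\begin{equation}\label{eq:ore}
k\,\sigma(W)\le e'(W)\qquad\text{for all }W\subseteq\V{\Gamma'},
\end{equation}
where $e'(W)$ counts the edges of $\Gamma'$ whose left endpoint is in $W$ and
whose right endpoint is not.

Suppose that $W$ has $j_1$ left and $j_2$ right vertices, with
$j_1+j_2\le d/2$. Then $e'(W)\ge j_1k-j_1j_2\ge k(j_1-j_2)$, as required. If
the complement of $W$ in $\Gamma'$ has at most $d/2$ vertices, then the same
count from the right vertices of the complement proves \eqref{eq:ore}.

We may therefore assume that $W$ and its complement both have more than $d/2$
vertices, and that $\sigma(W)>0$. Among the sets $W^+\subseteq\Omega$ with
$W^+\setminus R=W$, choose one that minimizes $b\eqdef b(W^+)$. By
\eqref{eq:connected}, $b\ge t^{47}/2$. Hence the right side of
\eqref{eq:discrepancy} for $W^+$ is $O(t^{-2}b)$. The implied constants below
are absolute.

Let $z_x=z_x(W^+)$ and $a_x=|\mathbf 1_{W^+}(x)-z_x|$. The number $d\,a_x$
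counts the cut edges at $x$, plus $d\pi_x$ if $x\in W^+$. By \eqref{eq:pi},
\begin{equation}\label{eq:a1}
\sum_x\pi_xa_x\le4t^{-3}b+5t^{45}=O(t^{-2}b).
\end{equation}
Every vertex satisfies $\min\{z_x,1-z_x\}\le a_x$. By the minimality of $b$,
each $x\in R$ has at least half of its $\Gamma$-neighbors on its own side of
the cut. For such $x$, either $x\notin W^+$ and $z_x\le\frac12$, or $x\in W^+$
and $z_x\ge\frac13$. In both cases $a_x\le2\min\{z_x,1-z_x\}$. Now
\eqref{eq:discrepancy} and \eqref{eq:a1} give
\begin{equation}\label{eq:a2}
\sum_{x\in R}a_x=O(t^{-2}b).
\end{equation}
Apply \eqref{eq:discrepancy} with $f_x(z)=\sigma_xz$, and use \eqref{eq:a1} and
\eqref{eq:a2} to replace $z_x$ by $\mathbf 1_{W^+}(x)$ in both sums. We obtain
\begin{equation}\label{eq:a3}
\sigma(W^+\cap R)=\sum_{x\in W^+}\pi_x\sigma_x+O(t^{-2}b).
\end{equation}

Let $e_{\mathrm L}$ and $e_{\mathrm R}$ count the cut edges of $\Gamma$ whose
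endpoint in $W^+$ is a left or a right vertex, respectively. Then
\[
e_{\mathrm L}+e_{\mathrm R}=db,\qquad
e_{\mathrm L}-e_{\mathrm R}=d\sum_{x\in W^+}\sigma_x(1-\pi_x).
\]
By \eqref{eq:a3} and \eqref{eq:a2}, respectively,
\[
d\,\sigma(W)=e_{\mathrm L}-e_{\mathrm R}+O(t^{-2}db),\qquad
e'(W)\ge e_{\mathrm L}-O(t^{-2}db).
\]
For large $t$, it follows that
\[
k\,\sigma(W)\le(1-1/t)(e_{\mathrm L}-e_{\mathrm R})+O(t^{-2}db)
\le e_{\mathrm L}-db/t+O(t^{-2}db)\le e'(W).
\]
This proves \eqref{eq:ore}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cages}]
The lower bound in \eqref{eq:cages} follows from \eqref{eq:lower}, applied to a
graph of order $n_{\set F}(d)$.

For the upper bound, let $G$ be a $d$-regular bipartite $\set F$-free graph on
$n$ vertices, and let $t$ and $k$ be as in Proposition~\ref{prop:regular}. A
$t$-component either has more than $e^t\ge n_{\set F}(k)$ vertices, or it
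contains a $k$-regular subgraph, which is bipartite and $\set F$-free. In both
cases, it has at least $n_{\set F}(k)$ vertices. Hence
$\nu_t(G)\le n/n_{\set F}(k)$. Theorem~\ref{thm:main}, with $K=t$ and
$J=\{\frac12\}$, gives the upper bound.

For a large integer $D$, let $j=\lceil(2D)^{0.99}\rceil+1$. Since $n_{\set F}$
is nondecreasing and polynomially bounded, telescoping gives
\[
\sum_{d=D}^{2D}\log\frac{n_{\set F}(d)}{n_{\set F}(\lfloor d-d^{0.99}\rfloor)}
\le\sum_{d=D}^{2D}\log\frac{n_{\set F}(d)}{n_{\set F}(d-j)}
\le j\log n_{\set F}(2D)=O(D^{0.99}\log D).
\]
All the terms on the left are nonnegative, so only $o(D)$ of them exceed
$D^{-0.005}$. Letting $D$ run over the powers of~2, we obtain a set of density
one along which the ratio of the two denominators in \eqref{eq:cages} tends
to~1. Both exponential terms in \eqref{eq:cages} are $o(1/n_{\set F}(d))$,
which proves \eqref{eq:asymptotic}.
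\end{IEEEproof}

If $n_{\set F}(d)$ is asymptotic to a constant times a power of $d$, then
\eqref{eq:cages} gives \eqref{eq:asymptotic} with no exceptional degrees. The
following is an example.

\begin{corollary}
For $\set F=\{K_{3,3}\}$ and every fixed target with $\kappa$ dominant
patterns,
\[
\xi(d)=\bigl(\tfrac12\log\kappa+o(1)\bigr)d^{-3/2}\qquad(d\to\infty).
\]
\end{corollary}

\begin{IEEEproof}
For every odd prime $p$, Brown \cite{Brown} constructed a $K_{3,3}$-free
$(p^2-p)$-regular graph on $p^3$ vertices. Its double cover is also
$K_{3,3}$-free. F\"uredi \cite{Furedi} proved that a $K_{3,3}$-free bipartite
graph with $m$ vertices on each side has at most $(1+o(1))m^{5/3}$ edges. By
monotonicity and the prime number theorem, $n_{\set F}(d)=(2+o(1))d^{3/2}$. Now
apply \eqref{eq:cages}.
\end{IEEEproof}

\begin{corollary}
Fix an even $g\ge4$, and let $n_g(d)$ be the least order of a $d$-regular
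bipartite graph of girth at least $g$. Along a set of degrees $d$ of density
one,
\[
\sup_G\ \frac{\log_2i(G)}{|\V G|}=\frac12+\frac{1+o(1)}{n_g(d)},
\]
where $G$ ranges over all $d$-regular graphs of girth at least $g-1$, bipartite
or not. Furthermore, this supremum is at least $\frac12+c'd^{1-g/2}$ for some
$c'>0$ and all large $d$ if and only if $n_g(d)=O(d^{g/2-1})$.
\end{corollary}

\begin{IEEEproof}
As in Corollary~\ref{cor:ind}, Theorem~\ref{thm:zhao} shows that the supremum
does not change when $G$ is required to be bipartite with girth at least $g$.
The first claim is then \eqref{eq:asymptotic}. The second follows from
\eqref{eq:cages} and the monotonicity of $n_g$.
\end{IEEEproof}

The condition $n_g(d)=O(d^{g/2-1})$ is the regular form of Erd\H os's girth
conjecture, which is thus equivalent to a statement about the number of
independent sets.

Theorem~\ref{thm:cages} is asymptotic, and we do not prove that the smallest
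graphs are exact maximizers. It also remains open whether its exceptional set
of degrees can be removed for every $\set F$, and how Theorem~\ref{thm:main}
extends to non-bipartite graphs for a general target.

\end{document}
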